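\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Superpolynomial Average-Case Lower Bounds for Sequence-Form Logistic QRE Paths via Nested Folds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The sequence form describes the normal-form logistic quantal response equilibrium (QRE), and its perturbed variant for selecting perfect equilibria, with a number of variables linear in the game tree. We prove that the solution path is nevertheless superpolynomially long in a broad class of random games. Terminal payoffs are independent and uniform, and the action probabilities of the starting profile are bounded away from zero. For every simultaneous-move Bayesian game form with $k$ equally likely states, fixed numbers of players and actions, and information sets of bounded size, both paths reverse direction $\exp(\Omega(\sqrt k/\ln^2k))$ times with high probability. For $2\times2$ games with a public state, we obtain an exact formula for the number of monotone arcs of the unperturbed path and show that this number is $\exp(\Theta(\sqrt k))$, both in expectation and with high probability. We also construct two-player trees with $N$ nodes on which, with high probability, the unperturbed path has length $\exp(\Omega(N))$, and others on which the perturbed path has length $\exp(\Omega(N/\ln N))$. The lower bounds require no complexity assumption and hold for every continuous curve of sufficiently accurate approximate solutions.
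\end{abstract}

\section{Introduction}

Path-following methods are a standard way to compute and select equilibria of finite games. They begin with an auxiliary problem that has one solution and trace that solution as the problem is deformed into the game. Logistic QRE~\cite{MP95} supplies a widely used deformation, in which a rationality parameter runs from zero to infinity~\cite{T05}. Cao et al.~\cite{CCD} added vanishing trembles to it, so that the limit is a perfect equilibrium. The cost of such a method depends on two quantities, the dimension of the system and the length of the path.

For extensive-form games, the dimension is controlled by the sequence form~\cite{vS}. Ling et al.~\cite{LFK} used it to express the normal-form logistic QRE of zero-sum games. Hou et al.~\cite{Hou} recently treated the perturbed variant for any number of players, and thereby removed the exponential growth in the number of variables caused by parallel information sets. They tested their methods on trees with independent uniform payoffs. Their median iteration counts grow mildly, although many runs on the larger games exceed the prescribed limits. These experiments raise the question of how long the path of a random game really is.

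Existing lower bounds rely on specially chosen payoffs. Savani and von Stengel~\cite{SvS} constructed games with exponentially long Lemke--Howson paths, whose entries must be specified very accurately~\cite{ITS}. Goldberg et al.~\cite{GPS} proved that several homotopy methods are PSPACE-complete to implement, and that a homotopy path can reverse direction exponentially often. Boodaghians et al.~\cite{BBHR} showed that worst-case bimatrix games remain PPAD-hard, under randomized reductions, after noise of small constant size is added. For fully random payoffs the evidence points the other way. Equilibria of random bimatrix games can be found efficiently with high probability~\cite{BVV}, and experiments suggest that the Lemke--Howson algorithm takes polynomially many steps on them~\cite{CDP}. We know of no earlier superpolynomial lower bound for a logistic QRE path under independent, identically distributed payoffs.

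Our analysis draws on two other subjects. Tracing several curves with a common parameter is the mountain-climbing problem~\cite{W66,GPY}, in which a descent by one climber forces the others to retrace their steps. In the Preisach model of hysteresis, where independent elements jump between two states, the reachable states are counted by the increasing subsequences of a permutation~\cite{TM,FMT}. A random permutation of length $k$ has $\exp(\Theta(\sqrt k))$ increasing subsequences~\cite{LP}. Our counting formula is an analogue of the Preisach count for continuous paths, and our probabilistic estimates adapt the classical diagonal-box and first-moment arguments for increasing subsequences~\cite{Ham,LP}.

This paper shows that parallel information sets cause a second explosion, in the length of the path, which the sequence form does not remove. A small part of a random game has a fold with positive probability, and each fold triples the number of passages through every fold nested inside it. Under independent uniform payoffs, and for starting action probabilities bounded away from zero, we prove three kinds of results. First, in every simultaneous-move Bayesian form with $k$ equally likely states, fixed numbers of players and actions, and information sets of bounded size, the path has $\exp(\Omega(\sqrt k/\ln^2k))$ monotone arcs with high probability. This holds with or without trembles, and the game need not have any proper subgame. Second, for the unperturbed path of $2\times2$ games with a public state, the number of arcs is $\exp(\Theta(\sqrt k))$, so the exponent $1/2$ is sharp. Third, on suitable trees with $N$ nodes, the length is with high probability $\exp(\Omega(N))$ without trembles and $\exp(\Omega(N/\ln N))$ with them.

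Section~\ref{sec:prelim} defines the paths and the random model. Section~\ref{sec:triple} develops the tripling principle, and Section~\ref{sec:lower} applies it to Bayesian games. Section~\ref{sec:count} gives the exact count and the matching upper bound. Section~\ref{sec:exp} contains the exponential constructions, and Section~\ref{sec:concl} discusses the scope of the results. Two technical lemmas are proved in the appendices.

\section{Preliminaries and Computational Motivation}\label{sec:prelim}

\subsection{The Logistic QRE Variant in Sequence Form}

Consider a finite extensive-form game with perfect recall. We write $Ia$ for the sequence that ends with action $a$ at information set $I$, and $\mathcal C(Ia)$ for the set of information sets of the same player whose parent sequence is $Ia$. A profile $\gamma$ of strictly positive realization plans determines behavior probabilities $\beta(I,a)$. The sequence payoff $g(Ia,\gamma)$ is a sum over the terminal histories at which the player's sequence is $Ia$. Each term is the product of her payoff, the chance probability, and the realization weights of the other players.

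The method of Hou et al.~\cite{Hou} is specified by a reference behavior profile $\beta^0$, a profile $\eta$ of realization plans describing the trembles, and a number $\varepsilon_0\in[0,1)$. For $t\in(0,1]$, set
\[
\lambda=e^{1/t-1}-1,\qquad \tau=\varepsilon_0t,\qquad \pi=(1-\tau)\gamma+\tau\eta .
\]

\begin{definition}
The pair $(\gamma,t)$ is a $\delta$-solution if there are numbers $e(I,a)\in[-\delta,\delta]$ such that, at every information set $I$,
\begin{equation}\label{eq:qre}
\begin{aligned}
\beta(I,a)&=\frac{\beta^0(I,a)\exp V(I,a)}{\sum_{a'}\beta^0(I,a')\exp V(I,a')},\\
V(I,a)&=\lambda g(Ia,\pi)+e(I,a)+\sum_{J\in\mathcal C(Ia)}\ln\sum_{a'}\beta^0(J,a')\exp V(J,a').
\end{aligned}
\end{equation}
A $\delta$-path is a continuous curve of $\delta$-solutions that starts at $t=1$ and on which $\inf t=0$.
\end{definition}

For $\delta=0$, System~\eqref{eq:qre} is the sequence-form equilibrium system of~\cite{Hou} with its multipliers eliminated; see the proof of Lemma~2 there. The auxiliary vector $\alpha$ that makes their path smooth corresponds to $e=-(1-t)\alpha$. Both of their methods therefore trace a $\delta$-path whenever $\|\alpha\|_\infty\le\delta$. We call the case $\varepsilon_0=0$ \emph{unperturbed}. If, in addition, $\beta^0$ is uniform and nobody moves twice in one play, the $0$-solutions are the standard logistic QREs of the normal form.

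\subsection{Random Games and Path Complexity}

Throughout, the tree, the chance probabilities, $\beta^0$, $\eta$ and $\varepsilon_0$ are fixed first, and we assume that
\begin{equation}\label{eq:ref}
\beta^0(I,a)\ge e^{-H}\quad\text{for all }I,a,
\end{equation}
where $H$ is a constant. The payoffs of all players at all terminal histories are then drawn independently and uniformly from $[-1,1]$. We refer to these as \emph{random payoffs}.

The \emph{number of arcs} of a path is the least number of consecutive pieces on each of which $t$ is monotone. Its \emph{length} is the length of the curve traced by $\gamma$ in the maximum norm. Either may be infinite. If consecutive iterates of an algorithm are joined by line segments of $\delta$-solutions, each segment is monotone in $t$. A lower bound on arcs is then a lower bound on iterations, whatever step-size rule is used.

\begin{definition}
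A Bayesian form with parameters $(k,n,m,D)$ has $k$ equally likely states and $n$ players. Each player has a partition of the states into cells of size at most $D$ and observes the cell containing the state. The players then simultaneously choose actions from $\{1,\ldots,m\}$.
\end{definition}

The cells are the information sets, and cells of different players are regarded as distinct. The tree has $km^n$ terminal histories, while each player has at least $m^{k/D}$ pure strategies. System~\eqref{eq:qre} becomes
\begin{equation}\label{eq:bayes}
\beta(I,a)\ \propto\ \beta^0(I,a)\exp\bigl(\mu U_I(a,\pi)+e(I,a)\bigr),\qquad \mu=\lambda/k,
\end{equation}
where $U_I(a,\pi)$ is the expected payoff of action $a$ against $\pi$, summed over the states in $I$. We write $\phi(x)=1/(1+e^{-x})$. The letters $c$ and $C$ denote positive constants that may change between occurrences.

\section{A Tripling Principle for Nested Folds}\label{sec:triple}

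Let $s$ and $w$ be continuous real functions along a curve. In our applications $s$ is a multiple of $\lambda$, and $w$ measures the log-odds at one information set. A \emph{crossing} of a compact interval $O$ is a piece of the curve along which $s$ stays in $O$ and travels from one endpoint to the other.

\begin{definition}\label{def:switch}
Let $o_1\le o'_1<o'_2\le o_2$. The function $w$ is a switch with outer interval $O=[o_1,o_2]$, inner interval $O'=[o'_1,o'_2]$ and levels $w_1<w_2$ if, at every point of the curve with $s\in O$,
\[
s=o_1\Rightarrow w<w_1,\qquad w=w_1\Rightarrow s\ge o'_2,\qquad
w=w_2\Rightarrow s\le o'_1,\qquad s=o_2\Rightarrow w>w_2 .
\]
\end{definition}

\begin{lemma}\label{lem:triple}
Suppose that a curve has $\ell$ switches, with outer intervals $O_j$ and inner intervals $O'_j$ satisfying $O_{j+1}\subseteq O'_j$, and that it crosses $O_1$. Then it cannot be divided into fewer than $3^\ell$ pieces on which $s$ is monotone. Moreover, the last switch travels between its two levels at least $3^{\ell-1}$ times.
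\end{lemma}

\begin{proof}
During an upward crossing of the outer interval of a switch, $w$ passes through $w_1$ and later through $w_2$. At the start, at these two points, and at the end, we have in turn $s\le o'_1$, $s\ge o'_2$, $s\le o'_1$ and $s\ge o'_2$. The crossing thus contains three nonoverlapping crossings of the inner interval. Reversing the direction of travel gives the same conclusion for downward crossings. By induction there are $3^{\ell-1}$ nonoverlapping crossings of $O_\ell$ and $3^\ell$ of $O'_\ell$. The total variation of $s$ within $O'_\ell$ is therefore at least $3^\ell|O'_\ell|$, and a monotone piece contributes at most $|O'_\ell|$.
\end{proof}

Switches already arise from two players with two actions each. Suppose that player~2 prefers her first action, so that her log-odds grow with $s$. Player~1 responds sharply once these log-odds pass a threshold, and his response strengthens her preference. The same log-odds are then sustained by a smaller $s$, so the curve folds back. To quantify this, put
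\[
r=\frac1{100(1+H)},\qquad S=[\tfrac12,2],\qquad \mathcal Q=[1-4r,1-r]\times[1+r,1+4r].
\]
For $h_1,h_2\in[-H,H]$, $M\ge1$ and $b=(b_1,b_2)\in\mathcal Q$, define
\begin{equation}\label{eq:model}
\Phi_0(s,w;b)=s\Bigl(\frac p{b_1}+\frac{1-p}{b_2}\Bigr),\qquad
p=\phi\bigl(h_1+sM[\phi(h_2+w)-\phi(h_2+1)]\bigr).
\end{equation}
The next lemma, proved in Appendix~\ref{app:switch}, shows that the equation $w=\Phi_0$ yields a robust switch whose two endpoints can be adjusted separately.

\begin{lemma}\label{lem:switch}
There are $M\ge1$ and $\epsilon>0$, depending only on $H$, with the following property. Let $\Phi$ be a $C^1$ function on $S\times\mathbb R\times\mathcal Q$ such that $\Phi-\Phi_0$ and its first partial derivatives are at most $\epsilon$ in absolute value. Then there is a map $B=(B_1,B_2):\mathcal Q\to\mathbb R^2$ such that:
\begin{enumerate}
\item[(i)] $B$ is $6$-Lipschitz in the maximum norm, and $\|B(b)-b\|_\infty\le r/4$.
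\item[(ii)] Let $b\in\mathcal Q$ and $0<\zeta\le r/4$. If a curve satisfies $|w-\Phi(s,w;b)|\le\zeta/4$ whenever $s\in S$, then $w$ is a switch with outer interval $[B_1(b)-\zeta,B_2(b)+\zeta]$ and inner interval $[B_1(b)+\zeta,B_2(b)-\zeta]$. Its levels lie in $[\frac34,\frac54]$ and differ by at least $r/(2M)$.
\end{enumerate}
\end{lemma}

\section{A Lower Bound for an Arbitrary Bounded Information Structure}\label{sec:lower}

When the partitions overlap, the equations at a cell involve neighboring cells whose behavior along the path is unknown. We overcome this difficulty by looking for folds at values of $\mu$ of order $\ln k$. At that scale, a single layer of cells with dominant actions isolates a fold from the rest of the game with sufficient accuracy.

\begin{theorem}\label{thm:lower}
Fix $n,m\ge2$, $D\ge1$ and $H$. Let $\ell_k=\sqrt k/\ln^2k$, except that $\ell_k=\sqrt k$ when $n=m=2$ and $D=1$. There is $c>0$ such that the following holds for all sufficiently large $k$. Take any Bayesian form with parameters $(k,n,m,D)$, any $\beta^0$ satisfying~\eqref{eq:ref}, any $\eta$ and any $\varepsilon_0\in[0,1)$. Under random payoffs, with probability at least $1-e^{-c\ell_k}$, every $(1/k)$-path has at least $e^{c\ell_k}$ arcs and length at least $e^{c\ell_k}$.
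\end{theorem}

\begin{proof}
All constants depend only on $n,m,D,H$. Take $M$ and $\epsilon$ from Lemma~\ref{lem:switch}. Set $\Lambda=8M$ if $n=m=2$ and $D=1$, and $\Lambda=8\ln k$ otherwise, so that $\Lambda\ge8M$ for large $k$. Let $s=\mu/\Lambda$. The tremble weight is $\tau(s)=\varepsilon_0/(1+\ln(1+k\Lambda s))$, and hence
\begin{equation}\label{eq:tau}
\tau(s)=O(1/\ln k),\qquad \Lambda\tau'(s)=O(1/\ln k),\qquad s\in S.
\end{equation}

\emph{Step 1: independent neighborhoods.}
For a state $\omega$, let $I$ and $J$ be the cells of players~1 and~2 that contain it, and let $\mathcal N(\omega)$ be the set of all cells that meet $I\cup J$. A neighborhood has at most $2nD$ cells, and a cell belongs to at most $2D^2$ neighborhoods. We can therefore choose $k'\ge k/(4nD^3)$ states with pairwise disjoint neighborhoods. Say that a cell of player $i$ \emph{owns} the payoffs of player $i$ in its states. Each payoff has one owner, so events concerning the payoffs owned by different chosen neighborhoods are independent.

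\emph{Step 2: isolation of two cells.}
Fix a chosen state $\omega$. Call action~1 active at every cell of $\mathcal N(\omega)$, call action~2 active at $I$ and $J$, and call all other actions inactive. We single out four \emph{free} payoffs in state $\omega$. Let $\xi_1$ and $\xi_0$ be the payoffs of player~1 when player~2 chooses action~1 and action~2, respectively, and every other player chooses action~1. Define the payoffs $\xi'_1,\xi'_0$ of player~2 with the roles of the two players exchanged.

Let $G$ be the event that every other payoff owned by a cell of $\mathcal N(\omega)$ lies in $[-1,-\frac12]$ if the owner's action is inactive, and within $1/(16D)$ of $\frac12$ if it is active. This event has probability at least $c$. Condition on values of these payoffs in $G$, and consider free payoffs in $[0,1]$.

An inactive action then earns at least $\frac12$ less than action~1, whatever the other cells do. By~\eqref{eq:bayes}, its probability at a $(1/k)$-solution with $s\in S$ is at most $e^{H+2-\Lambda/4}=O(k^{-2})$. When $n=m=2$ and $D=1$ there are no inactive actions, and this estimate is not needed.

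Consider the profile in which $I$ plays $(p,1-p,0,\ldots,0)$, $J$ plays $(q,1-q,0,\ldots,0)$, and the remaining cells of $\mathcal N(\omega)$ play action~1. Perturb it with tremble weight $\tau$. Let $\Delta_I(\tau,q)$ and $\Delta_J(\tau,p)$ be the resulting differences $U_I(1,\cdot)-U_I(2,\cdot)$ and $U_J(1,\cdot)-U_J(2,\cdot)$. They are affine in $q$ and $p$, respectively, linear in the payoffs, and polynomial in $\tau$, with bounded coefficients.

Let $x$ and $y$ be the log-odds of action~1 against action~2 at $I$ and $J$, and let $h_1,h_2\in[-H,H]$ be their reference values. At every $(1/k)$-solution with $s\in S$,
\begin{equation}\label{eq:local}
\begin{aligned}
x&=h_1+s\Lambda\Delta_I(\tau(s),\phi(y))+O(1/k),\\
y&=h_2+s\Lambda\Delta_J(\tau(s),\phi(x))+O(1/k).
\end{aligned}
\end{equation}

\emph{Step 3: reduction to the model equation.}
For $j\in\{0,1\}$, the number $\Delta_I(0,j)$ equals $\xi_j-\frac12$ plus a term that does not involve the free payoffs and has absolute value at most $\frac18$. The same holds for $\Delta_J(0,j)$ and $\xi'_j$. By~\eqref{eq:tau}, the affine map from the free payoffs to
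\begin{equation}\label{eq:four}
\bigl(\Delta_I(\tau(1),0),\ \Delta_I(\tau(1),1),\ \Delta_J(\tau(1),0),\ \Delta_J(\tau(1),1)\bigr)
\end{equation}
has linear part tending to the identity. For large $k$, the image of $[0,1]^4$ contains $[-\frac14,\frac14]^4$. For a small constant $\epsilon_1\le1$ and $b\in\mathcal Q$, impose the conditions
\begin{equation}\label{eq:tune}
\begin{gathered}
\bigl|\Lambda\Delta_I(\tau(1),j)-M(j-\phi(h_2+1))\bigr|\le\epsilon_1,\qquad j=0,1,\\
\Lambda\Delta_J(\tau(1),1)=1/b_1,\qquad \Lambda\Delta_J(\tau(1),0)=1/b_2 .
\end{gathered}
\end{equation}
Since $\Lambda\ge8M$, they place the vector~\eqref{eq:four} in $[-\frac14,\frac14]^4$. Fix $\xi_0,\xi_1$ satisfying the first line, and use the second line to regard $\xi'_0,\xi'_1$ as functions of $b$. Their derivatives are $O(1/\Lambda)$. Put $w=y-h_2$ and
\[
\Phi(s,w;b)=s\Lambda\Delta_J\Bigl(\tau(s),\ \phi\bigl(h_1+s\Lambda\Delta_I(\tau(s),\phi(h_2+w))\bigr)\Bigr).
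\]

By~\eqref{eq:tau} and~\eqref{eq:tune}, the function $s\Lambda\Delta_I(\tau(s),q)$ is within $O(\epsilon_1+1/\ln k)$ of $sM(q-\phi(h_2+1))$ in the $C^1$ norm on $S\times[0,1]$. Likewise, $s\Lambda\Delta_J(\tau(s),p)$ is within $O(1/\ln k)$ of $s(p/b_1+(1-p)/b_2)$ in the $C^1$ norm on $S\times[0,1]\times\mathcal Q$. As $\phi'$ and $\phi''$ are bounded, Lemma~\ref{lem:switch} applies to $\Phi$ once $\epsilon_1$ is small and $k$ is large. Furthermore, \eqref{eq:local} gives
\begin{equation}\label{eq:res}
|w-\Phi(s,w;b)|=O(1/k),\qquad s\in S.
\end{equation}

\emph{Step 4: a switch at a prescribed position.}
Let $\ell\le\sqrt k$ be a positive integer, let $\zeta=r/(4\ell)$, and define the targets
\[
B^j=(1-3r+4j\zeta,\ 1+3r-4j\zeta),\qquad j=1,\ldots,\ell.
\]
Let $E_j(\omega)$ be the event that $G$ holds and that~\eqref{eq:tune} holds for some $b\in\mathcal Q$ with $\|B(b)-B^j\|_\infty\le\zeta$. For fixed $\omega$, these events are disjoint.

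By Lemma~\ref{lem:switch}(i), the map $b\mapsto b-B(b)+B^j$ sends the square of radius $r/4$ about $B^j$ into itself. Brouwer's theorem gives $b^*$ in that square with $B(b^*)=B^j$. Every $b$ within $\zeta/6$ of $b^*$ lies in $\mathcal Q$ and satisfies $\|B(b)-B^j\|_\infty\le\zeta$. The admissible pairs $(\xi_0,\xi_1)$ have area at least $c\Lambda^{-2}$, and for each of them the admissible pairs $(\xi'_0,\xi'_1)$ have area at least $c\zeta^2\Lambda^{-2}$. Consequently,
\[
\Pr\bigl(E_j(\omega)\bigr)\ge\rho:=c\,\ell^{-2}\Lambda^{-4}.
\]
For large $k$, the error in~\eqref{eq:res} is at most $\zeta/4$. On $E_j(\omega)$, Lemma~\ref{lem:switch}(ii) therefore provides a switch on every $(1/k)$-path. Its outer interval is contained in $[B^j_1-2\zeta,B^j_2+2\zeta]$, and its inner interval contains $[B^j_1+2\zeta,B^j_2-2\zeta]$. Switches with different indices $j$ are thus nested as Lemma~\ref{lem:triple} requires.

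\emph{Step 5: many nested switches.}
Choose $\ell=\lfloor c'\sqrt k/\Lambda^2\rfloor$ with $c'$ so small that $\rho k'\ge4$. Call $j$ missed if $E_j(\omega)$ fails for every chosen state. By disjointness and independence, all members of a given set of at least $\ell/2$ indices are missed with probability at most $(1-\rho\ell/2)^{k'}\le e^{-2\ell}$. There are at most $2^\ell$ such sets. Hence, with probability at least $1-e^{-\ell}$, there are more than $\ell/2$ nested switches.

Every $(1/k)$-path crosses $S$, so Lemma~\ref{lem:triple} gives at least $3^{\ell/2}$ arcs. Each trip of the last switch between its levels changes $\beta(J,1)=\phi(h_2+w)+O(k^{-2})$ by at least a constant. The length is therefore at least $c\,3^{\ell/2}$.
\end{proof}

The proof uses only independence and a lower bound for the payoff densities on $[-1,1]$. It therefore also covers Gaussian payoffs and the uniform distribution on $[-10,10]$ used in~\cite{Hou}. All the reversals that it finds occur at $t=(1+o(1))/\ln k$, where $\lambda=O(k\ln k)$.

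The theorem also has a consequence for the agent logistic QRE~\cite{MP98,T10}. Suppose that a tree contains $k$ disjoint final subgames, each a simultaneous $2\times2$ game. The agent equations in these subgames are~\eqref{eq:bayes} with $D=1$, $\varepsilon_0=0$ and $\mu$ equal to the rationality parameter. Under random payoffs, the agent path thus has $\exp(\Omega(\sqrt k))$ arcs with high probability, whatever the rest of the tree is.

\section{An Exact Count and a Matching Upper Bound}\label{sec:count}

In this section $n=m=2$, $D=1$ and $\varepsilon_0=\delta=0$. Each state carries its own $2\times2$ game, with equations
\begin{equation}\label{eq:two}
x=h_1+\mu\bigl(P_0+(P_1-P_0)\phi(y)\bigr),\qquad
y=h_2+\mu\bigl(Q_0+(Q_1-Q_0)\phi(x)\bigr),
\end{equation}
where $P_0,P_1,Q_0,Q_1\in[-2,2]$ are payoff differences. The \emph{principal branch}, of one state or of the whole game, is the connected component of the solution set that contains the solution at $\mu=0$. The states interact only through the common parameter $\mu$. Define
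\[
\chi=\min\{|P_0|,|P_1|,|Q_0|,|Q_1|,|P_1-P_0|,|Q_1-Q_0|\}.
\]
The following description of a single state is proved in Appendix~\ref{app:two}.

\begin{lemma}\label{lem:two}
For almost all payoffs, the principal branch of~\eqref{eq:two} is homeomorphic to a half-line, along which $\mu$ is piecewise strictly monotone and tends to infinity. The number of decreasing arcs is bounded by an absolute constant. Their ranges are pairwise disjoint, are met in increasing order, and lie in $[1,C\chi^{-2}]$, where $C$ depends only on $H$.
\end{lemma}

We call the ranges of $\mu$ on these decreasing arcs the \emph{windows} of the state. A \emph{chain} is a set of windows, from any of the states, that is totally ordered by inclusion. The empty set is a chain.

\begin{theorem}\label{thm:count}
Let $n=m=2$, $D=1$ and $\varepsilon_0=0$, and assume~\eqref{eq:ref} and random payoffs. Almost surely, the principal branch of the whole game is homeomorphic to a half-line, and its number of arcs is
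\begin{equation}\label{eq:count}
T_k=\sum_{\text{chains }\mathcal W}2^{|\mathcal W|}.
\end{equation}
There are $c,C>0$, depending only on $H$, such that $e^{c\sqrt k}\le\E T_k\le e^{C\sqrt k}$ for large $k$, and $e^{c\sqrt k}\le T_k\le e^{C\sqrt k}$ with probability tending to one.
\end{theorem}

\begin{proof}
Write the eight payoffs of state $\omega$ as $R_\omega v_\omega$ with $\|v_\omega\|_\infty=1$. The radius $R_\omega$ is independent of the direction $v_\omega$, and $-\ln R_\omega$ has density $8e^{-8z}\le8$ on $z\ge0$. Multiplying the payoffs by $R_\omega$ divides the windows by $R_\omega$. In particular, all window endpoints are distinct almost surely.

\emph{Step 1: construction of the branch.}
Let $f_\omega:[0,\infty)\to[0,\infty)$ give the value of $\mu$ along the principal branch of state $\omega$. The principal branch of the game is the component of the origin in
\[
X=\{\theta\in[0,\infty)^k: f_1(\theta_1)=\cdots=f_k(\theta_k)\}.
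\]
At any point of $X$, at most one $f_\omega$ has a turning point and the others are locally invertible. Thus $X$ is a one-dimensional manifold whose only boundary point is the origin, and the component is a half-line. Its turning values are window endpoints.

We prove the following assertions by induction on the number of windows, for all continuous functions $f_\omega$ that have the shape described in Lemma~\ref{lem:two} and distinct window endpoints.
\begin{enumerate}
\item[(a)] Formula~\eqref{eq:count} holds, and $\mu\to\infty$ along the branch.
\item[(b)] If there is a window, the range of every arc contains a window.
\item[(c)] If a nondegenerate compact interval $O\subset(0,\infty)$ contains no window, then the number $T(O)$ of arcs whose range contains $O$ is $\sum2^{|\mathcal W|}$, summed over the chains all of whose members contain $O$.
\end{enumerate}
Without windows there is one arc, and the assertions hold. Otherwise, let $W=[b_1,b_2]$ be a shortest window, belonging to $f_1$, say. Enlarge it slightly on both sides to an interval $W^+$ that contains no additional window endpoints. The set $f_1^{-1}(W^+)$ is an interval on which $f_1$ rises, falls and rises. Replace $f_1$ on it by an increasing function with the same end values. The induction hypothesis applies to this reduced system.

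No arc of the reduced branch has its range inside $W^+$, since by (b) it would contain a window shorter than $W$. Each visit of the reduced branch to $W^+$ is therefore of one of two kinds, and we lift both to $X$.

In the first kind, the visit enters and leaves at the same end of $W^+$, with one turn at a level in $(b_1,b_2)$. We let $\theta_1$ move on the first rising piece of $f_1$ if the visit comes from below, and on the last rising piece if it comes from above. No new turn appears.

In the second kind, the visit is a monotone crossing, along which $\theta_2,\ldots,\theta_k$ are continuous functions of $\mu$. We let $\theta_1$ run through all three pieces of $f_1$ and let the other coordinates follow $\mu$.

Outside $W^+$ the two systems agree. The result is a locally injective curve in $X$ that starts at the origin and has $\mu\to\infty$, so it parametrizes the principal branch. An arc with range $[z_1,z_2]\supset W$, where $z_2$ may be infinite, has been replaced by three arcs with ranges
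\[
[z_1,b_2],\qquad [b_1,b_2],\qquad [b_1,z_2].
\]
All other ranges are unchanged. This proves (b).

\emph{Step 2: the count.}
Use a bar for the counts of the reduced system, and let $O$ contain no window. If $O\subseteq W$, all three new arcs contain $O$. Suppose instead that $O\not\subseteq W$. Since also $W\not\subseteq O$, exactly one new arc contains $O$ if the old arc did, and none does otherwise. Hence
\[
T_k=\bar T_k+2\bar T(W),\qquad T(O)=\bar T(O)+2\bar T(W)\mathbf 1_{O\subseteq W}.
\]
Assertion (c) for the reduced system applies to $W$, which contains no other window. Moreover, $W$ is the smallest member of every chain that includes it. Thus $2\bar T(W)$ is the total weight of the chains that include $W$, which proves (a) and (c).

\emph{Step 3: the conditional expectation.}
Condition on the directions $v_\omega$. On the logarithmic scale, the length $\ln(b_2/b_1)$ of every window is then fixed, and the windows of different states are translated independently. Put a window in class $j\ge0$ if this length lies in $[j,j+1)$, and let $K_j$ be the number of windows in class $j$.

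The members of a chain come from different states. Consider $i\ge1$ windows of one class from different states, with logarithmic lengths $d_1\ge\cdots\ge d_i$. Exposing their positions in this order shows that they form a chain with probability at most
\[
\prod_{l=1}^{i-1}8(d_l-d_{l+1})\le\frac{8^{i-1}}{(i-1)!}.
\]
Here we used $d_1-d_i\le1$ and the inequality of arithmetic and geometric means. For a set of windows from different states, these events for the different classes are independent. For every integer $K\ge0$,
\[
1+\sum_{i\ge1}\binom Ki\frac{2^i8^{i-1}}{(i-1)!}
\le1+2K\sum_{i\ge0}\frac{(16K)^i}{(i!)^2}
\le1+2Ke^{8\sqrt K}\le e^{10\sqrt K}.
\]
It follows from~\eqref{eq:count} that $\E[T_k\mid v_1,\ldots,v_k]\le\exp\bigl(10\sum_j\sqrt{K_j}\bigr)$.

\emph{Step 4: removal of the conditioning.}
Let $\sigma_j=(j+1)^2/\sqrt k$. Every integer $K\ge0$ satisfies $\sqrt K\le\min(\sigma_j,1)K+1/\sigma_j$. Therefore
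\[
\sum_j\sqrt{K_j}\le2\sqrt k+\sum_\omega Y_\omega,
\]
where $Y_\omega$ adds $\min(\sigma_j,1)$ for each window of state $\omega$ in class $j$. The variables $Y_\omega$ are independent, and they are uniformly bounded by Lemma~\ref{lem:two}. The same lemma bounds logarithmic lengths by $C+2\ln(1/\chi)$. Each of the six quantities defining $\chi$ has a bounded density, so $\Pr(\chi<z)\le Cz$ and $\E\ln^2\chi<\infty$. Hence $\E Y_\omega\le C/\sqrt k$, and boundedness gives $\E e^{10Y_\omega}\le1+C/\sqrt k$. We conclude that
\[
\E T_k\le e^{20\sqrt k}\bigl(1+C/\sqrt k\bigr)^k\le e^{(20+C)\sqrt k}.
\]
Markov's inequality gives the upper bound in probability, and Theorem~\ref{thm:lower} gives both lower bounds.
\end{proof}

Every coordinate $\theta_\omega$ tends to infinity along the branch. The game therefore selects, in each state, the equilibrium that the $2\times2$ game selects on its own. In this family the superpolynomial cost comes entirely from tracing all states with one parameter.

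\section{Exponentially Long Paths under Random Payoffs}\label{sec:exp}

Theorem~\ref{thm:lower} holds for every bounded information structure. If the tree may be chosen, while the payoffs remain random, the path can be much longer.

\begin{theorem}\label{thm:exp}
There are two-player trees with $N=\Theta(k)$ nodes, fair binary chance moves, binary decisions and information sets of at most two nodes, for which the following holds. Let $\varepsilon_0=0$, and assume~\eqref{eq:ref} and random payoffs. For large $k$, with probability at least $1-e^{-cN}$, every $1$-path has at least $e^{cN}$ arcs and length at least $e^{cN}$. The constant $c>0$ depends only on $H$.
\end{theorem}

\begin{proof}
A fair coin is tossed until the first head, at most $2k+1$ times. Let $1\le j\le k$. If the first head occurs at toss $k+1-j$, player~1 either ends the game or passes the move to player~2. If it occurs at toss $k+1+j$, player~2 moves at once. These two nodes of player~2 form an information set with two actions, each of which ends the game. The remaining outcomes of the tosses are terminal.

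Let $s=2^{-k-1}\lambda$ and fix $j$. Let $x$ be the log-odds of passing and $y$ the log-odds of the first action of player~2. At a $1$-solution,
\[
x=e_1+s2^j\Delta(\phi(y)),\qquad y=e_2+s\bigl(2^jd_1\phi(x)+2^{-j}d_2\bigr),
\]
where $|e_1|,|e_2|\le H':=H+2$. The affine function $\Delta$ is the gain of player~1 from passing, and $d_1,d_2$ are the payoff differences of player~2 at her two nodes.

Set $y_1=H'+1$ and $y_2=H'+2$. Choose $\kappa\in(0,1)$ so that the event
\[
\Delta(\phi(y_1))<-\kappa,\qquad \Delta(\phi(y_2))>0
\]
has positive probability, and let $d=\kappa e^{-H'}/4$. Call $j$ good if this event occurs and $d_1,d_2\in[d,2d]$. The indices are good independently, with the same positive probability.

Let $j$ be good. If $y=y_1$, then $\phi(x)\le\exp(H'-\kappa s2^j)$, and so $s2^jd_1\phi(x)\le2de^{H'}/\kappa=\frac12$. Since $y_1-e_2\ge1$, we obtain $s\ge2^j/(4d)$. If $y=y_2$, then $\phi(x)\ge\phi(-H')$, and so $s2^jd\,\phi(-H')\le2H'+2$. Finally, every $1$-solution satisfies
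\[
-H'+s2^{-j}d\le y\le H'+4s2^jd .
\]
For a large integer $L$ depending only on $H$, these estimates show that $y$ is a switch with levels $y_1,y_2$, outer interval $[2^{-j-L},2^{j+L}]$ and inner interval $[2^{L-j},2^{j-L}]$, provided that $j>L$. The switches of the good multiples of $2L$ are nested. By Hoeffding's inequality there are at least $ck$ of them with probability at least $1-e^{-ck}$, and Lemma~\ref{lem:triple} applies.
\end{proof}

This construction needs the probability of passing to become exponentially small, which trembles prevent. For the perturbed path we use a different observation. An extra choice between two random payoffs is worth $\frac13$ on average to the player who makes it, and nothing to the opponent. The shape of the tree can therefore prescribe incentives. We use this to simulate logical gates by decisions, as is done with designed payoffs in~\cite{DGP}, and arrange the gates in a recursion in the spirit of Klee and Minty~\cite{KM}.

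\begin{theorem}\label{thm:near}
For every $H$ there are $c>0$ and a sequence of two-player trees with perfect recall and $N\to\infty$ nodes, in which one chance move is followed by at most three binary decisions, for which the following holds. Take any $\beta^0$ satisfying~\eqref{eq:ref}, any $\eta$ and any $\varepsilon_0\in[0,1)$. Under random payoffs, with probability tending to one, every $(1/N)$-path has length at least $\exp(cN/\ln N)$.
\end{theorem}

\begin{proof}
\emph{Step 1: the tree.}
A \emph{unit} is an information set with actions $0$ and $1$. We use the same symbol for a unit and for its probability of action~1. There is a clock unit, denoted by both $y_0$ and $z_0$. For $j=1,\ldots,\ell$ there are four further units, to which we attach the affine forms
\begin{equation}\label{eq:forms}
\begin{aligned}
f(p_j)&=2q_j-1, & f(q_j)&=2y_{j-1}+2z_{j-1}+2p_j-3,\\
f(y_j)&=8y_{j-1}+8p_j-1,\qquad & f(z_j)&=8z_{j-1}+8p_j-15 .
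\end{aligned}
\end{equation}
One player owns $y_{j-1},z_{j-1},p_j$ and the other owns $q_j,y_j,z_j$. The form of a unit thus involves only units of the opponent.

Let $\Lambda$ and $L$ be integers to be chosen. Write each form $f(u)$ as a sum of boundedly many terms $\pm v$ and $\pm1$, where $v$ is a unit. For each term create a \emph{block} of $L$ outcomes of the chance move. After an outcome in the block of a term $\pm v$, unit $v$ moves. Its action~0 ends the game, and its action~1 passes the move to $u$. For a term $\pm1$, unit $u$ moves at once. The favored action of $u$ is $1$ if the sign is positive and $0$ if it is negative. After the favored action, the owner of $u$ chooses between two terminal histories at a singleton information set, which we call a bonus node. The other action ends the game.

The clock receives one block for a term $-1$ and two \emph{slow} blocks for terms $+1$. A slow block has $\Lambda^2L$ outcomes instead of $L$. All blocks are equally likely, as are the outcomes within a block. No player moves before one of her own units, so recall is perfect. Let $\mu$ be $\lambda$ times the probability of an outcome in an ordinary block.

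\emph{Step 2: the incentives.}
Let $x_u$ be the log-odds of unit $u$ at a $(1/N)$-solution with $\mu\in[\Lambda,\Lambda^3]$. By~\eqref{eq:qre}, $x_u$ is a bounded term plus one contribution for each chance outcome after which $u$ can move. Fix a small $\epsilon_1>0$. The implied constants below depend only on $H$.

An outcome in the block of a term $\pm v$ of $f(u)$ contributes
\[
\pm\mu\,\pi(v,1)\bigl(\max(\xi,\xi')-\xi''\bigr)+O(1).
\]
Here $\xi,\xi'$ are the owner's payoffs at the bonus node, $\xi''$ is her payoff from the other action, and $\pi(v,1)=v+O(\tau)$. For a constant term, $\pi(v,1)$ is replaced by $1$. The error is bounded because, by~\eqref{eq:ref}, the logarithm of the sum in~\eqref{eq:qre} is within $H$ of the largest exponent. The bracket has mean $\frac13$. We require its average over each block to be within $\epsilon_1$ of $\frac13$.

Next consider a block in which $u$ moves first. Its contribution is $\mu$ times a signed sum of the payoffs of the owner of $u$, weighted by the opponent's perturbed realization plan. At the bonus node of outcome $i$, the opponent's first action has probability $\phi_i(\nu)+O(1/N)$, where
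\[
\phi_i(\nu)=\phi(h_i+\nu d_i),\qquad \nu=\mu\,\pi(u,1).
\]
The number $h_i$ is the reference log-odds, and $d_i$ is a difference of the opponent's payoffs. Up to $\mu L\cdot O(\tau+1/N)$, the contribution is therefore $\mu$ times a combination, with coefficients in $[-1,1]$, of two sums of $L$ payoffs and the sum
\begin{equation}\label{eq:noise}
\sum_{i=1}^L\bigl(\phi_i(\nu)\xi_i+(1-\phi_i(\nu))\xi'_i\bigr).
\end{equation}
All payoffs in these three sums belong to the owner of $u$. We require the sums to be $O(\epsilon_1L)$, uniformly in $\nu\ge0$. To obtain this, condition on the opponent's payoffs. Each $\phi_i$ is monotone, so the curve $(\phi_i(\nu))_{i\le L}$ has $\ell^1$-length at most $L$. It thus suffices to control~\eqref{eq:noise} at $O(1/\epsilon_1)$ values of $\nu$, at each of which its terms are independent, bounded and centered.

Finally consider a slow block, in which $\mu$ is replaced by $\mu/\Lambda^2$. At $\mu=\Lambda^3$, the first estimate shows that the block contributes $\mu L(\frac13+O(\epsilon_1+1/\Lambda))$. At $\mu=\Lambda$, Taylor expansion shows that an outcome contributes
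\[
\Lambda^{-1}\bigl(\theta\xi+(1-\theta)\xi'-\xi''\bigr)+O(\Lambda^{-2}+1/N),
\]
where $\theta$ is the reference probability at its bonus node. This bracket is centered, and we require its block average to be at most $\epsilon_1$ in absolute value. The block then contributes $\mu L\cdot O(\epsilon_1+1/\Lambda+\Lambda/N)$.

There are $O(\ell)$ blocks. By Hoeffding's inequality, all the requirements hold with probability $1-o(1)$ if $L=\lceil C\ln\ell\rceil$ and $C$ is large in terms of $\epsilon_1$. Each unit appears in boundedly many blocks. On this event, every unit other than the clock therefore satisfies
\[
\frac{x_u}{\mu L}=\frac{f(u)}3+O\Bigl(\epsilon_1+\frac1\Lambda+\tau+\frac\Lambda N\Bigr).
\]
The clock satisfies the same estimate with $f=-1$ at $\mu=\Lambda$ and with $f=1$ at $\mu=\Lambda^3$. Since $\lambda\ge\ell$, we have $\tau\to0$. Choose the constants $\epsilon_1$ and $\Lambda$ so that the error is at most $10^{-3}$ for large $\ell$. As $\mu L\to\infty$, we obtain
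\begin{equation}\label{eq:gate}
f(u)\ge0.01\ \Rightarrow\ u\ge0.99,\qquad f(u)\le-0.01\ \Rightarrow\ u\le0.01 .
\end{equation}

\emph{Step 3: the recursion.}
Restrict the path to an upward crossing of $[\Lambda,\Lambda^3]$ by $\mu$. At its start the clock is at most $0.01$. Applying~\eqref{eq:gate} to $q_j,p_j,y_j,z_j$ in turn, for $j=1,\ldots,\ell$, shows that all units are at most $0.01$ there. In the same way, all units are at least $0.99$ at its end.

Call a point \emph{low at level $j$} if $y_j\le\frac78$, and \emph{high at level $j$} if $z_j\ge\frac18$. For $j\ge1$, \eqref{eq:forms} and~\eqref{eq:gate} have the following consequences.
\begin{itemize}
\item A point that is low at level $j$ has $y_{j-1}+p_j<\frac14$. It is thus low at level $j-1$, with $p_j<\frac14$.
\item A point that is high at level $j$ has $z_{j-1}+p_j>\frac74$. It is thus high at level $j-1$, with $p_j>\frac34$.
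\item If $p_j\in\{\frac14,\frac34\}$, then $|2q_j-1|<0.01$, and hence $|f(q_j)|<0.01$. For $p_j=\frac14$ this gives $z_{j-1}>0.24$, so the point is high at level $j-1$. For $p_j=\frac34$ it gives $y_{j-1}<0.76$, so the point is low at level $j-1$.
\end{itemize}
On a passage from low to high at level $j$, the unit $p_j$ takes the value $\frac14$ and later the value $\frac34$. At level $j-1$ the path is therefore successively low, high, low and high. The same tripling holds for passages in the reverse direction. The crossing is a passage at level $\ell$, so it contains $3^{\ell-1}$ nonoverlapping passages at level~1. Each changes $p_1$ by at least $\frac12$. Since $N=\Theta(\ell\ln\ell)$, the length is at least $\exp(cN/\ln N)$.
\end{proof}

\section{Conclusion}\label{sec:concl}

A compact equilibrium system does not guarantee a short path, even when the payoffs are random. For Bayesian forms with equally likely states and bounded information sets, nested folds make both the logistic QRE path and its perturbed variant superpolynomially long with high probability. The exponent $1/2$ is exact for the unperturbed path of public $2\times2$ games, and other trees give exponential or nearly exponential lengths.

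The bounds are asymptotic, and their constants have not been optimized. We have not analyzed the two benchmark families of~\cite{Hou} and do not claim to account for the failures reported there. The lower bounds concern methods that stay near a continuous solution curve, and they do not apply to methods that decompose the game or jump between branches. It remains open whether the logarithmic factor in Theorem~\ref{thm:lower} can be removed, and whether a superpolynomial bound holds for dense random bimatrix games.

\appendix
\section{The Switch Property in Lemma~\ref{lem:switch}}\label{app:switch}

Let $z(p)=p/b_1+(1-p)/b_2$. For $b\in\mathcal Q$ and $p\in[0,1]$, we have $0.96\le z(p)\le1.05$ and $0<z'(p)\le9r$. Let $x$ be the argument of the outer $\phi$ in~\eqref{eq:model}. Since $|x-h_1|\phi'(x)\le1+H$,
\[
\partial_s\Phi_0=z(p)+z'(p)\phi'(x)(x-h_1)\ge0.96-9r(1+H)=0.87 .
\]
For $\epsilon\le0.01$ it follows that
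\[
\partial_s\Phi\ge\tfrac12,\qquad |\partial_{b_1}\Phi|+|\partial_{b_2}\Phi|\le3,\qquad |\partial_w\Phi|\le M,
\]
and that $0.96s-0.01\le\Phi\le1.05s+0.01$. For each $w\in[\frac34,\frac54]$, the equation $\Phi(s,w;b)=w$ thus has a unique root $s=F(w)$ in $S$. This root is $6$-Lipschitz in $b$ and $2M$-Lipschitz in $w$. It is within $2\epsilon$ of the corresponding root $F_0(w)$ for $\Phi_0$. Define
\[
B_2=\max_{3/4\le w\le1}F(w)=F(w_1),\qquad B_1=\min_{1\le w\le5/4}F(w)=F(w_2),
\]
where $w_1$ is a maximizer and $w_2$ a minimizer. The map $B$ is $6$-Lipschitz.

We next locate these extrema. We have $F_0(w)=w/z(p)$, where $p\le\phi(h_1)$ if $w\le1$ and $p\ge\phi(h_1)$ if $w\ge1$. By compactness, there is $c_1>0$, depending only on $H$, such that $b_1+c_1\le1/z(\phi(h_1))\le b_2-c_1$. Hence
\begin{equation}\label{eq:F}
\begin{aligned}
(b_1+c_1)w\le F_0(w)&\le b_2w &&\text{for }w\le1,\\
b_1w\le F_0(w)&\le(b_2-c_1)w &&\text{for }w\ge1 .
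\end{aligned}
\end{equation}
Let $M\to\infty$ and $\epsilon\to0$. The following limits are uniform in $h_1,h_2,b$ and $\Phi$. At $w=1-M^{-1/2}$ we have $p\to0$ and $F(w)\to b_2$. At $w=1+M^{-1/2}$ we have $p\to1$ and $F(w)\to b_1$. Together with~\eqref{eq:F}, this gives $B\to b$ and $w_1,w_2\to1$. A second use of~\eqref{eq:F} gives $F\ge b_1+c_1-o(1)$ on $[w_1,1]$ and $F\le b_2-c_1+o(1)$ on $[1,w_2]$. We can therefore fix $M$ and $\epsilon$ so that (i) holds and
\begin{equation}\label{eq:sep}
F\ge B_1\ \text{ on }[w_1,\tfrac54],\qquad F\le B_2\ \text{ on }[\tfrac34,w_2].
\end{equation}
Since $B_2-B_1\ge3r/2$, the inner interval in (ii) is nondegenerate, and $w_2-w_1\ge r/(2M)$.

To prove (ii), take a point of the curve with $s\in[B_1-\zeta,B_2+\zeta]\subseteq[0.95,1.05]$. The bounds on $\Phi$ imply $w\in[\frac34,\frac54]$, and $\partial_s\Phi\ge\frac12$ implies $|s-F(w)|\le\zeta/2$. If $s=B_1-\zeta$, then $F(w)<B_1$, so $w<w_1$ by~\eqref{eq:sep}. If $s=B_2+\zeta$, then $F(w)>B_2$, so $w>w_2$. Finally, $w=w_1$ gives $s\ge B_2-\zeta$, and $w=w_2$ gives $s\le B_1+\zeta$. These are the four conditions of Definition~\ref{def:switch}.\qed

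\section{The Principal Branch of a $2\times2$ Game in Lemma~\ref{lem:two}}\label{app:two}

Eliminating $x$ from~\eqref{eq:two} gives an equation $y=\Psi(\mu,y)$ with $\Psi$ analytic. We first check that it has at most three solutions for each $\mu$, a fact noted in~\cite{KG}. As a function of $y$, the map $\Psi$ is a composition of affine maps and two copies of $\phi$. Either $\Psi_y\le0$ everywhere, or $\Psi_y>0$ everywhere. In the second case $\Psi$ has negative Schwarzian derivative, because $\phi$ has Schwarzian derivative $-\frac12$. Equivalently, $\Psi_y^{-1/2}$ is strictly convex. In both cases $\Psi_y=1$ holds at no more than two points, and Rolle's theorem gives the claim.

Adding the same number to $Q_0$ and $Q_1$ changes $\Psi$ at rate $\mu$. By the transversality theorem, zero is a regular value of $y-\Psi$ on $\mu>0$ for almost all payoffs. At $\mu=0$ the only solution is $y=h_2$, and $\Psi_y=0$ there. The solution set is therefore an analytic one-dimensional manifold with a single boundary point, and the principal branch is a half-line that is closed in the plane. Since $|y-h_2|\le2\mu$, the parameter $\mu$ tends to infinity along it.

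The parameter is not constant on any piece of the solution set, so its critical points, given by $y=\Psi$ and $\Psi_y=1$, are isolated. The real exponential field is o-minimal~\cite{Wil}. Consequently, the sets in a family defined by polynomial and exponential equations and inequalities have a uniformly bounded number of connected components~\cite{vdD}. This bounds the number of critical points by an absolute constant.

Let $[b_1,b_2]$ and $[b'_1,b'_2]$ be consecutive windows along the branch. If $b'_1<b_2$, every level strictly between $\max(b_1,b'_1)$ and $\min(b_2,b'_2)$ is attained at least five times, which is impossible. If $b'_1=b_2$, two solutions at that level satisfy $\Psi_y=1$, and Rolle's theorem gives a third point with $\Psi_y=1$ between them. This is also impossible. Hence $b_2<b'_1$.

It remains to bound the turning values. We may assume $\chi>0$. At a turning point,
\[
\mu^2(P_1-P_0)(Q_1-Q_0)\phi'(x)\phi'(y)=1 .
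\]
The two differences have absolute value at most $4$, and $\phi'\le\frac14$. Thus $\mu\ge1$ and $\phi'(x),\phi'(y)\ge1/(4\mu^2)$. Since $\phi'(x)\le e^{-|x|}$, we obtain $|x|,|y|\le\ln(4\mu^2)\le4\sqrt\mu$. On the other hand, one of the two derivatives, say $\phi'(y)$, is at most $1/(\mu\chi)$. Then $\phi(y)$ is within $2/(\mu\chi)$ of $0$ or $1$, and~\eqref{eq:two} gives
\[
\mu\chi-8/\chi\le|x-h_1|\le H+4\sqrt\mu .
\]
As $\chi\le2$, the number $Y=\chi\sqrt\mu$ satisfies $Y^2\le8+2H+4Y$. Therefore $\mu\le C\chi^{-2}$.\qed

\end{document}
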